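# A short convergence proof for a safeguarded scaled three-term conjugate gradient method on uniformly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arzuka, Abu Bakar and Leong stated that their scaled three-term conjugate gradient method converges globally for convex $C^2$ functions whose Hessian is uniformly positive definite and bounded on the initial level set. Their proof tacitly requires each new iterate to be at least as good as the point accepted by the line search. Under that requirement, which a single comparison enforces, we give a short proof based on scale invariance and compactness. It needs no estimate of a trace, an eigenvalue, the scaling parameter or the steplength. The requirement cannot simply be dropped: with unconditional acceleration the method can cycle on a uniformly convex function of one variable, so the theorem is false as printed.

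**Keywords:** unconstrained optimization; three-term conjugate gradient method; memoryless DFP update; global convergence

## 1 Introduction

Consider the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is twice continuously differentiable, with gradient $g$ and Hessian $G$. At an iterate $x_k$ with gradient $g_k$, a quasi-Newton method computes

$$d_k=-Q_kg_k,\qquad z_k=x_k+\alpha_kd_k, \tag{2}$$

where the steplength $\alpha_k$ comes from a line search. In a memoryless method (see Shanno [1]), $Q_{k+1}$ depends only on $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and $d_{k+1}$ is a combination of the three vectors $g_{k+1}$, $s_k$, $y_k$.

The STCG method of Arzuka, Abu Bakar and Leong [2] is of this kind. It uses the DFP update [3], a scaling due to Wolkowicz [4], Armijo backtracking, and Andrei's acceleration [5], which replaces $z_k$ by another point on the same line. Their main result [2, Theorem 3.6] asserts that $\|g_k\|\to0$ under the uniform convexity hypothesis recalled below as Assumption 1.

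That statement needs a correction. The proof in [2] estimates $f(z_k)-f(x_k)$ and, in its last step, applies the estimate to $f(x_{k+1})-f(x_k)$. This is justified when

$$f(x_{k+1})\le f(z_k), \tag{3}$$

but the accelerated point can violate (3), and the conclusion can then fail (Proposition 4.1). We therefore prove the theorem with the missing hypothesis made explicit, in a form weaker than (3). The class of functions, the line search parameters and the conclusion are those of [2].

The earlier approaches known to us control the spectrum of $Q_k$ by calculation. In [2] the matrix is inverted, the traces of $Q_k$ and $Q_k^{-1}$ are estimated, and bounds on the direction and the steplength are deduced. Babaie-Kafaki, Kimiaei and Aminifard [6, Section 2.3] give the sum and product of the two nontrivial eigenvalues of the scaled memoryless DFP matrix. One could also use the preservation of relative eigenvalue bounds by convex Broyden updates; see Rodomanov and Nesterov [7, Lemma 2.1]. Each of these routes needs two-sided bounds on the scaling parameter. The uniform lower bound is needed in [2, (24)] but is not derived there.

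These calculations can all be omitted. The update is unchanged when $s_k$ and $y_k$ are both divided by $\|s_k\|$, and the normalized pairs lie in a compact set on which the update is continuous and positive definite. The classical subsequence argument for the Armijo rule, as in Bertsekas [8, Proposition 1.2.1], then finishes the proof. That argument, the invariance, and the positive definiteness of the DFP update [3] are all well known. Our contribution is to use them in place of the estimates, and we prove each of them below.

Section 2 describes the method and Section 3 contains the convergence proof. Section 4, on which that proof does not depend, examines unconditional acceleration. Section 5 concludes.

## 2 The three-term direction via the memoryless DFP update

For vectors $s,y$ with $s^Ty>0$, put

$$Q(s,y)=\mu\left(I-\frac{yy^T}{y^Ty}\right)+\frac{ss^T}{s^Ty}, \tag{4}$$

where

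$$\mu=\frac{s^Ts}{s^Ty}-\sqrt{\left(\frac{s^Ts}{s^Ty}\right)^2-\frac{s^Ts}{y^Ty}}. \tag{5}$$

The directions of [2] are given by (2) with $Q_0=I$ and $Q_{k+1}=Q(s_k,y_k)$.

### 2.1 Algorithm (STCG)

**Algorithm 1**

Step 1. Choose $x_0$, $\delta\in(0,1)$ and $0<p_1<p_2<1$. Put $Q_0=I$ and $k=0$.

Step 2. Stop if $g_k=0$. Otherwise put $d_k=-Q_kg_k$.

Step 3. Starting from $\alpha=1$, replace $\alpha$ by a number in $[p_1\alpha,p_2\alpha]$ as long as the inequality

$$f(x_k+\alpha d_k)-f(x_k)\le\delta\alpha g_k^Td_k \tag{6}$$

fails. Call the accepted value $\alpha_k$ and put $z_k=x_k+\alpha_kd_k$.

Step 4. Compute

$$r_k=\alpha_kg_k^Td_k,\qquad q_k=\alpha_k\bigl(g(z_k)-g_k\bigr)^Td_k,\qquad w_k=x_k-\frac{r_k}{q_k}\,\alpha_kd_k, \tag{7}$$

with $w_k=z_k$ if $q_k=0$.

Step 5. Choose $x_{k+1}$ by one of the following rules.

- (P) Plain: $x_{k+1}=z_k$.
- (S) Safeguarded acceleration: $x_{k+1}=w_k$ if $f(w_k)\le f(z_k)$, and $x_{k+1}=z_k$ otherwise.
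- (U) Unconditional acceleration: $x_{k+1}=w_k$.

Step 6. Put $Q_{k+1}=Q(s_k,y_k)$, increase $k$ by one and return to Step 2.

Rule (U) is [2, (15)]. Two discrepancies in the algorithm listing of [2] are discussed in Section 4. Rules (P) and (S) satisfy (3). The safeguard costs no more function evaluations per iteration than (U), which needs $f(w_k)$ for its next line search.

## 3 Convergence analysis

As in [2], we consider runs with $g_k\ne0$ for every $k$, since otherwise the method stops at a stationary point.

**Assumption 1** The function $f$ is convex, and there are positive constants $L,\psi_1,\psi_2$ such that

$$\|g(x)-g(x')\|\le L\|x-x'\|,\qquad \psi_1\|v\|^2\le v^TG(x)v\le\psi_2\|v\|^2 \tag{8}$$

for all $v\in\mathbb R^n$ and all $x,x'$ in $K=\{x: f(x)\le f(x_0)\}$.

These are the conditions [2, (17)–(19)]. The lower Hessian bound is a hypothesis and does not follow from the others: $f(x)=x+e^x$ satisfies the others and has $g>1$ everywhere.

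The set $K$ is closed and convex. It is also bounded, hence compact, because Taylor's formula gives

$$0\ge f(x)-f(x_0)\ge g_0^T(x-x_0)+\tfrac12\psi_1\|x-x_0\|^2\qquad(x\in K).$$

If $x_k,x_{k+1}\in K$, then (8) and $y_k=\int_0^1G(x_k+ts_k)s_k\,dt$ give

$$s_k^Ty_k\ge\psi_1\|s_k\|^2,\qquad \|y_k\|\le L\|s_k\|. \tag{9}$$

**Lemma 3.1** *On the set $\{(s,y):s^Ty>0\}$, the matrix $Q(s,y)$ is continuous and positive definite, and $Q(ts,ty)=Q(s,y)$ for all $t>0$.*

*Proof* The radicand in (5) is nonnegative by the Cauchy–Schwarz inequality, and it is smaller than $(s^Ts/s^Ty)^2$. Hence $\mu>0$. Every fraction in (4) and (5) is continuous and is unchanged by $(s,y)\mapsto(ts,ty)$. For $v\neq0$,

$$v^TQ(s,y)v=\mu\left(\|v\|^2-\frac{(y^Tv)^2}{\|y\|^2}\right)+\frac{(s^Tv)^2}{s^Ty}.$$

Both terms are nonnegative. The first vanishes only if $v$ is a multiple of $y$, and then the second is positive. □

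**Theorem 3.2** *Let Assumption 1 hold, and suppose that for some fixed $\sigma>0$ each new iterate of Algorithm 1 satisfies*

$$f(x_{k+1})-f(x_k)\le\sigma\alpha_kg_k^Td_k. \tag{10}$$

*Then the algorithm is well defined and*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*In particular, this holds whenever (3) does, and so always under rules (P) and (S).*

*Proof* The last sentence follows from (6), with $\sigma=\delta$.

Suppose that $x_k\in K$ and $Q_k$ is positive definite, as is the case for $k=0$. Then $g_k^Td_k<0$, so (6) holds for all small $\alpha>0$ and Step 3 terminates. By (10), $x_{k+1}\in K$ and $s_k\ne0$. By (9) and Lemma 3.1, $Q_{k+1}$ is defined and positive definite. Thus the algorithm is well defined and stays in $K$. Since $f$ is bounded below on $K$, summing (10) gives

$$\alpha_kg_k^Td_k\to0. \tag{11}$$

Suppose that $\|g_k\|$ is bounded away from zero along a subsequence. By (9), the pairs $(s_{k-1},y_{k-1})/\|s_{k-1}\|$ lie in the compact set

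$$C=\{(s,y):\ \|s\|=1,\ s^Ty\ge\psi_1,\ \|y\|\le L\}.$$

Pass to a further subsequence along which these pairs tend to $(\bar s,\bar y)\in C$ and $x_k\to\bar x$. All limits below are taken along it. We have $\bar g=g(\bar x)\ne0$, so Lemma 3.1 gives

$$d_k\to\bar d=-Q(\bar s,\bar y)\bar g,\qquad \bar g^T\bar d<0.$$

Now (11) forces $\alpha_k\to0$. For large $k$, the step $\alpha_k$ was therefore preceded by a rejected trial step $t_k\le\alpha_k/p_1$. Convexity and the failure of (6) at $t_k$ give

$$g(x_k+t_kd_k)^Td_k\ \ge\ \frac{f(x_k+t_kd_k)-f(x_k)}{t_k}\ >\ \delta g_k^Td_k.$$

Since $t_k\to0$, in the limit $(1-\delta)\bar g^T\bar d\ge0$. This contradicts $\bar g^T\bar d<0$. □

**Remark** The sufficient descent and boundedness properties in [2, Lemmas 3.2 and 3.4] were not needed, but they follow as well. In the setting of Theorem 3.2, every $Q_k$ lies in $Q(C)\cup\{I\}$, a compact set of positive definite matrices. Hence $g_k^Td_k\le-c\|g_k\|^2$ and $\|d_k\|\le P\|g_k\|$ for some $c,P>0$. The argument does not give these constants explicitly.

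## 4 Results on unconditional acceleration

We first show that hypothesis (10) cannot be removed.

**Proposition 4.1** *Let $\delta\in(0,1)$ and $0<p_1<p_2\le\frac12$. There is a function $f\in C^2(\mathbb R)$ satisfying (8) on all of $\mathbb R$ for which Algorithm 1, with rule (U) and $x_0=0$, alternates between two nonstationary points. This holds for every choice of trial steps in Step 3.*

*Proof* Put $\tau=\delta/3$. Choose $g\in C^1(\mathbb R)$ with $g'>0$ such that

$$g(x)=\tau x-1\quad(x\le\tfrac12),\qquad g(\tfrac12+\tau)=1-2\tau,\qquad g(x)=(1-\tau)x\quad(x\ge1).$$

This is possible because the values prescribed at $\frac12<\frac12+\tau<1$ are strictly increasing. Let $f(x)=\int_0^xg(t)\,dt$. Then $f''$ is continuous, positive, and constant on each side of $[\frac12,1]$, so (8) holds on $\mathbb R$.

In one variable $Q(s,y)=s/y$, and $w_k$ is the zero of the affine function that agrees with $g$ at $x_k$ and $z_k$.

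At $x_0=0$ we have $g_0=-1$ and $d_0=1$. The unit step is rejected, since $g$ is increasing and therefore

$$f(1)-f(0)\ge-(\tfrac12+\tau)+(\tfrac12-\tau)(1-2\tau)=-3\tau+2\tau^2>-\delta.$$

Hence $0<z_0\le p_2\le\frac12$. Both $x_0$ and $z_0$ lie where $g(x)=\tau x-1$, so $x_1=1/\tau$.

Next, $g_1=1/\tau-1$ and $s_0=y_0=1/\tau$. Thus $Q_1=1$ and $x_1+d_1=1$, so $1\le z_1<x_1$. Both $x_1$ and $z_1$ lie where $g(x)=(1-\tau)x$, so $x_2=0$.

Finally, $s_1=y_1=-1/\tau$ gives $Q_2=1$. The algorithm is back in its initial state, and $|g_k|\ge1$ for all $k$. □

Adding half the sum of the squares of $n-1$ further variables gives the same cycle in $\mathbb R^n$.

The algorithm listing in [2] differs from the surrounding text in two places, and neither difference rescues the printed theorem.

- Its Step 6 has $r_k/q_k$ where [2, (15)] has $-r_k/q_k$. With that sign, $f(x)=x^2/2$ gives $x_{k+1}=2x_k$.
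- Its Step 4 reuses the symbol $y_k$ for $g_k-g(z_k)$, which we have used only in $q_k$. If this vector is also used in the update, the example above has $Q_1<0$. Then $d_1$ is an ascent direction and, by convexity, (6) fails for every $\alpha>0$.

Under additional restrictions on $f$, no safeguard is needed.

**Proposition 4.2** *Let Assumption 1 hold. If $f$ is quadratic or $\psi_2<2\psi_1$, then rule (U) satisfies (10), and hence $\|g_k\|\to0$.*

*Proof* By the induction in Theorem 3.2, it suffices to check (10) when $x_k\in K$ and $g_k^Td_k<0$. Put $u=\alpha_kd_k$ and $\phi(t)=f(x_k+tu)-f(x_k)$. Then $r_k=\phi'(0)<0$, $q_k=\phi'(1)-\phi'(0)>0$, and $w_k=x_k+\vartheta u$ with $\vartheta=|r_k|/q_k$. If $f$ is quadratic, then $\vartheta$ minimizes $\phi$, so (3) holds.

Now let $\psi_2<2\psi_1$, and put $m=\psi_1\|u\|^2$ and $M=\psi_2\|u\|^2$. The set $\{t\ge0:\phi(t)\le0\}$ is an interval $[0,T]$ with $1\le T<\infty$ and $\phi(T)=0$. On it $m\le\phi''\le M$. Hence $m\le q_k\le M$ and

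$$r_kt+\tfrac12mt^2\le\phi(t)\le r_kt+\tfrac12Mt^2\qquad(0\le t\le T).$$

The left inequality at $t=1$ gives $|r_k|\ge m/2$, and the right one at $t=T$ gives $T\ge2|r_k|/M$. Since $M<2m$, it follows that $\frac14\le\vartheta\le T$. Therefore

$$\phi(\vartheta)\le\vartheta\left(1-\frac{M}{2q_k}\right)r_k\le\frac14\left(1-\frac{\psi_2}{2\psi_1}\right)r_k,$$

which is (10). □

## 5 Conclusion

Under Assumption 1, the STCG method converges globally whenever each new iterate retains a fixed fraction of the decrease required by the line search. The proof uses only three properties of the update: continuity, positive definiteness and scale invariance. It covers the plain and safeguarded methods for all admissible parameters. With unconditional acceleration, convergence still holds if in addition $f$ is quadratic or $\psi_2<2\psi_1$, but it can fail under Assumption 1 alone.
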